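# THE OPTIMAL HÖLDER CONSTANT OF A SPACE-FILLING CURVE AND THE COST OF DIMENSION REDUCTION IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reducing transformation replaces the minimization of a Hölder function of $n$ variables by a search along a curve. We determine how efficient a single curve can be at all small scales, for the Euclidean norm and large $n$. The least constant of a $1/n$-Hölder map from $[0,1]$ onto the unit ball is $2+\Theta(n^{-2/3})$. For every convex body, the least small-scale dilation of a curve filling it exceeds the isodiametric bound by a factor $\exp(\Theta(n^{1/3}))$. The lower bound extends to $\alpha$-dense curves at scales above $n\alpha$. We then consider Piyavskii's method with minorants built from the modulus of continuity of the best fixed curve. In the worst case, and in the upper limit as the accuracy tends to zero, it needs $2^n\exp(\Theta(n^{1/3}))$ times as many evaluations as an optimal $n$-dimensional covering. The curves are obtained by a probabilistic existence proof.

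**MSC.** 90C26, 65K05, 52C17, 26A16.

**Keywords.** Global optimization, Hölder condition, reducing transformation, $\alpha$-dense curves, space-filling curves, isodiametric inequality.

## 1. INTRODUCTION

Let $D\subset\mathbb R^n$ be a box, or any convex body, and consider the problem

$$g^*=\min_{x\in D}g(x),\qquad |g(x)-g(y)|\le h_g|x-y|^{1/\beta}\quad(x,y\in D),\tag{1}$$

where $\beta\ge1$ and $|\cdot|$ is the Euclidean norm. A reducing transformation chooses a curve $\gamma:[0,1]\to D$ and applies a univariate covering method, such as Piyavskii's [20], to $g\circ\gamma$. The curve either fills $D$ [3, 13, 23] or is *$\alpha$-dense*, meaning that it passes within distance $\alpha$ of every point of $D$ [17].

Sahnoune, Guettal and Rahal [22] use $\alpha$-dense curves when $h_g$ is unknown. An accuracy $\varepsilon$ requires a resolution of order $(\varepsilon/h_g)^\beta$, which is then unknown too, and their experiments use a fixed $\alpha$. A curve chosen without knowledge of $h_g$ has to be efficient at every small scale. This raises the question of how much the best such curve loses against a direct covering of $D$.

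The loss is governed by the *dilation* $\sup|\gamma(t)-\gamma(t')|^n/|t-t'|$. By the isodiametric inequality, the dilation is at least $2^n\operatorname{vol}(D)/\omega_n$, where $\omega_n$ is the volume of the unit ball. The standard upper bound for the unit cube is $(2\sqrt{n+3})^n$, given by the Hilbert curve [10, 23]. It is larger by a factor of about $4.13^n$. Better curves and lower bounds are known in dimensions two to four [11, 16], and bounding boxes of arcs have been studied in all dimensions [2]. For tours that may depend on a finite point set in the cube, Gordeev [9] recently found the asymptotically sharp bound on the sum of $n$-th powers of edge lengths. For a single space-filling curve, the published bounds that we know leave an exponential gap.

The aim of this paper is to close that gap. We prove that, for large $n$, the optimal factor over the isodiametric bound at small scales is $\exp(\Theta(n^{1/3}))$. By contrast, Rogers' theorem [21] covers $D$ at any one small scale with a polynomial loss. Thus no analogue of Rogers' theorem holds for curves.

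Several ideas come from other areas. Refining a covering in stages is the subject of [4, 19]. The exponent $1/3$ comes from confining a random walk to a narrow strip, as it does for branching random walks [5, 6]. Our lower bound rests on Fathi's transport inequality [7]. Our construction uses two devices from discrepancy theory: freezing tight constraints [15], and moving orthogonally to the gradient of an exponential potential [14]. It also uses Moser's flow [18].

Section 2 states the main theorem and its consequence for (1). Section 3 proves the lower bound. Section 4 builds a random curve, and Section 5 corrects it to obtain the upper bound. Section 6 concludes.

## 2. THE COST OF A REDUCING TRANSFORMATION

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $n$ exceeds an absolute constant $n_0$.

**2.1. Dilation.** For a curve $\gamma:[0,1]\to\mathbb R^n$, let $\Omega_\gamma(u)=\max\{|\gamma(t)-\gamma(t')|:|t-t'|\le u\}$.

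**Definition 1.** The dilation and the small-scale dilation of $\gamma$ are

$$W(\gamma)=\sup_{u>0}\frac{\Omega_\gamma(u)^n}{u},\qquad W_0(\gamma)=\limsup_{u\to0}\frac{\Omega_\gamma(u)^n}{u}.$$

For a convex body $D$ we put

$$\kappa(D)=\frac{\omega_n}{2^n\operatorname{vol}(D)}\,\inf\{W_0(\gamma):\gamma([0,1])=D\}.$$

**Theorem 2.** *Let $n\ge n_0$.*

1) *Every convex body $D\subset\mathbb R^n$ satisfies $e^{cn^{1/3}}\le\kappa(D)\le e^{Cn^{1/3}}$.*

2) *Let $H_n$ be the least $H$ for which some map $\gamma$ of $[0,1]$ onto the closed unit ball satisfies $|\gamma(t)-\gamma(t')|\le H|t-t'|^{1/n}$. Then $2+cn^{-2/3}\le H_n\le2+Cn^{-2/3}$.*

**2.2. Complexity of the reduced problem.** Let $\gamma$ fill $D$ and put $f=g\circ\gamma$. Trials at $t_1,\dots,t_k$ give the minorant

$$\max_{i\le k}\big(f(t_i)-h_g\,\Omega_\gamma(|t-t_i|)^{1/\beta}\big)\le f(t).$$

Piyavskii's method next evaluates $f$ at a minimizer of this minorant. It stops when the best value found is within $\varepsilon$ of the minorant's minimum. Here the method is given $h_g$, but the curve may depend on neither $h_g$ nor $\varepsilon$.

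Put $\alpha=(\varepsilon/h_g)^\beta$, and let $N(\gamma,\alpha)$ be the largest number of evaluations over all $g$ satisfying (1). Let $N^*(\alpha)$ be the least number of balls of radius $\alpha$ covering $D$. This is the optimal worst-case cost of certifying accuracy $\varepsilon$ in $D$: the centres suffice, and on a constant function the trials must form such a covering.

**Corollary 3.** *For $n\ge n_0$ and every convex body $D$,*

$$2^ne^{cn^{1/3}}\le\inf_{\gamma([0,1])=D}\ \limsup_{\alpha\to0}\frac{N(\gamma,\alpha)}{N^*(\alpha)}\le2^ne^{Cn^{1/3}}.$$

*Proof.* Let $u(\alpha)=\max\{u\le1:\Omega_\gamma(u)\le\alpha\}$. Until the method stops, each new trial is farther than $u(\alpha)$ from all earlier ones. On a constant function it cannot stop before every $t$ is within $u(\alpha)$ of a trial. Hence $1/(2u(\alpha))\le N(\gamma,\alpha)\le1+1/u(\alpha)$. By continuity of $\Omega_\gamma$, we have $\limsup\alpha^n/u(\alpha)=W_0(\gamma)$.

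Rogers [21] showed that equal balls cover $\mathbb R^n$ with density at most $n\log n+n\log\log n+5n$. So, for small $\alpha$,

$$1\le N^*(\alpha)\,\omega_n\alpha^n/\operatorname{vol}(D)\le n^2.\tag{2}$$

Now apply Theorem 2. □

## 3. THE LOWER BOUND

**3.1. Sets of nearly maximal volume.** Write $\operatorname{Ent}$ for relative entropy with respect to the standard Gaussian measure. Fathi's inequality [7, Theorem 1.1] states that two probability measures $\mu,\mu'$, with $\mu$ centred, admit a coupling of mean square distance at most $2\operatorname{Ent}\mu+2\operatorname{Ent}\mu'$.

**Lemma 4.** *Let $A$ have positive volume, barycentre $b$ and diameter at most $2\sqrt n$. Put $\delta=\frac n2\log(2\pi e)-\log\operatorname{vol}(A)$, and let $X$ be uniform on $A$. Then $\delta\ge0$, and*

$$\mathbb E|X-b|^2\le n+2\delta,\qquad\big\||X-b|^2-n\big\|_{L^2}\le6\delta+4.$$

*Proof.* Assume $b=0$. Let $X'$ be uniform on a subset $A'\subset A$ of relative volume $p>0$. Put $\delta'=\delta+\log(1/p)$, $a=\mathbb E|X|^2-n$ and $a'=\mathbb E|X'|^2-n$. The relative entropies of $X$ and $-X'$ are $\delta+a/2\ge0$ and $\delta'+a'/2\ge0$.

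Fathi's inequality gives a coupling with $\mathbb E|X+X'|^2\le2\delta+2\delta'+a+a'$. Since $|X-X'|^2\le4n$, the parallelogram law yields $a+a'\le2\delta+2\delta'$. Taking $A'=A$ gives $|a|\le2\delta$. In general we obtain $|a'|\le6\delta+2\log(1/p)$.

Apply this to the two sets where $\pm(|x|^2-n)>6\delta+2u$. Each has relative volume at most $e^{-u}$. Integrating this tail proves the last claim. □

**3.2. Nested partitions.**

**Theorem 5.** *Let $\Lambda=\lfloor n^{1/3}/140\rfloor\ge1$, $m=10\Lambda$, $r>0$ and $r_i=r\sqrt{1+i/m}$. Let $\mathcal P_0,\dots,\mathcal P_m$ be finite measurable partitions of $D$, each refining the next. Suppose that the cells of $\mathcal P_i$ have diameter at most $2r_i$. Then, for some $i$,*

$$\#\mathcal P_i\ge\frac{e^\Lambda\operatorname{vol}(D)}{(2\pi e/n)^{n/2}r_i^n}\ge\frac{e^\Lambda}{3\sqrt n}\,\frac{\operatorname{vol}(D)}{\omega_nr_i^n}.$$

*Proof.* The second inequality is Stirling's formula. Suppose the first fails for all $i$, and scale so that $r^2=n$. Let $x$ be uniform on $D$, and let $A_i\in\mathcal P_i$ be its cell, with barycentre $b_i$. Put

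$$\delta_i=\log\frac{(2\pi e/n)^{n/2}r_i^n}{\operatorname{vol}(A_i)},\qquad e_i=|x-b_i|^2-r_i^2.$$

Then $\mathbb Ee^{\delta_i}\le e^\Lambda$, so $\mathbb P(\delta_i>\Lambda+u)\le e^{-u}$ and $\|\delta_i\|_2\le\Lambda+2$. Lemma 4, rescaled on each cell, gives $\|e_i\|_2\le\eta:=44\Lambda$. Note that $m\eta^2\le n/128$ and $m^3\le n/2$.

For $j\le i$, nesting gives

$$|b_i-b_j|^2=(i-j)n/m+\mathbb E[e_i-e_j\mid\mathcal P_j].$$

Let $d_i=b_i-b_{i-1}$. By polarization, $\langle d_i,d_j\rangle$ differs from $(n/m)\mathbf 1_{i=j}$ by at most $4\eta$ in $L^2$. Thus the matrix $G=\big((m/n)\langle d_i,d_j\rangle\big)$ satisfies

$$\mathbb E\|G-\mathrm{Id}\|_{HS}^2\le16\eta^2m^4/n^2\le1/16.$$

Let $\Sigma$ be the covariance of the uniform measure on $A_0$. On $A_0$, the function $e_i-e_{i-1}$ equals $-2\langle x,d_i\rangle$ plus a constant. Hence $\mathbb E\langle\Sigma d_i,d_i\rangle\le\eta^2$. By Markov's inequality, some cell $A_0$ satisfies all three bounds

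$$\|G-\mathrm{Id}\|\le\tfrac12,\qquad\sum_i\langle\Sigma d_i,d_i\rangle\le4m\eta^2,\qquad\delta_0\le\Lambda+2.$$

For this cell the $d_i$ span a space $V$ of dimension $m$. The orthogonal projection $P$ onto $V$ satisfies $\operatorname{tr}(\Sigma P)\le8m^2\eta^2/n\le m/16$.

Compare the uniform measure on $A_0$ with the Gaussian centred at $b_0$ that has variance $e^{-2}$ on $V$ and $1$ on $V^\perp$. Their relative entropy is nonnegative, and $\operatorname{tr}\Sigma\le n+2\delta_0$. Therefore

$$\log\operatorname{vol}(A_0)\le\tfrac n2\log(2\pi)-m+\tfrac{e^2}2\operatorname{tr}(\Sigma P)+\tfrac12\operatorname{tr}\Sigma\le\tfrac n2\log(2\pi e)-\tfrac34m+\delta_0.$$

So $2\delta_0\ge7.5\Lambda$, which contradicts $\delta_0\le3\Lambda$. □

**3.3. Application to $\alpha$-dense curves.**

**Corollary 6.** *Let $n\ge n_0$, let $\gamma$ be $\alpha$-dense in $D$ with $\alpha\ge0$, and let $r>0$ satisfy $r\ge n\alpha$. Suppose that $W\ge(3r)^n$ and that $\Omega_\gamma(u)^n\le Wu$ for all $u\le(3r)^n/W$. Then*

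$$W\ge e^{cn^{1/3}}\,2^n\operatorname{vol}(D)/\omega_n.$$

*Proof.* With $r_i$ as in Theorem 5, let $N_i$ be the least power of two that is at least $W/(2r_i-2\alpha)^n$. Then $N_i\le8W/(2r_i)^n$. Assign to each $x\in D$ the first time at which $\gamma$ is nearest to $x$. Dividing $[0,1]$ into $N_i$ equal intervals now induces nested partitions of $D$, with cells of diameter at most $2r_i$. Apply Theorem 5. □

Taking $\alpha=0$, any $W>W_0(\gamma)$ and $r$ small proves both lower bounds in Theorem 2.

## 4. A RANDOM MULTISCALE CURVE

Put $\ell=\log n$, and write $\widetilde O(x)$ for a quantity bounded in absolute value by $C\ell^Cx$. Let $L$ be the power of two with $n^{1/3}/2<L\le n^{1/3}$. From now on,

$$m=L^2,\qquad K=\lceil10\log_2n\rceil,\qquad w=Km,$$
$$r_k=2^{-k/m},\qquad\tau_k=r_k^n,\qquad s_k=r_k^2/n,\qquad v_k=s_{k-1}-s_k.$$

Thus $v_k\asymp s_k/m$, $r_{k+w}\le n^{-10}r_k$, and $2^{-8L}\le\tau_{k+1}/\tau_k\le2^{-L}$. We call $k$ the *level*.

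**Proposition 7.** *There are independent random variables $\sigma_{k,i}$ ($k\ge1$, $i\in\mathbb Z$), called seeds, and random functions $\xi_k:\mathbb R\to\mathbb R^n$ with the following properties. Put $X_j=\sum_{k>j}\xi_k$ for $j\ge0$.*

(a) *The value $\xi_k(t)$ depends only on seeds $\sigma_{b,i}$ with $b\le k$ and $|i\tau_b-t|\le3\tau_b$.*

(b) *For all values of the seeds, $|\xi_k|\le r_k$, the function $\xi_k$ is $n^Cr_k/\tau_k$-Lipschitz, and $|X_j|\le(1+CL/n)r_j$.*

(c) *Given any values of the seeds of levels at most $j$, the probability that $X_j(t)$ lies in a given ball of radius $\rho\ge n^{-6}r_j$ is at most $e^{CL}(\rho/r_j)^n$.*

We first construct the increments at a single time. Independent Gaussian increments would make $|X_j|/r_j$ fluctuate by $n^{-1/2}$, much more than $L/n$. We remove the excess by suppressing motion in $O(L)$ directions at each step.

**4.1. A controlled Gaussian walk.** The *epochs* are the sets $J_p=\{pm+1,\dots,(p+1)m\}$, $p\ge0$. Repeated halving of an epoch produces its *dyadic intervals*. Their lengths are $|I|=2^{-l}L$, with $|l|\le\log_2L$.

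A *constraint* is a pair $\lambda=(I,u)$, where $I\subset J_p$ is dyadic and $0\le u<K$. It is *current* during the epoch $J_{p+u}$. Constraints with the same $(p,l,u)$ form a *class*, of size $N=2^lL$. Only $\widetilde O(1)$ classes are current at any level. Put

$$\theta_\lambda=2^{-(|l|+u)/8}Ls_{pm},\qquad q=q_\lambda=2^{-l/2-u+(|l|+u)/8}.$$

Treating $l\ge0$ and $l<0$ separately, one checks that

$$n^{-10}\le q\le L^{5/8},\qquad Nq^2\le L^{5/4},\qquad N\min(1,q^4)\le2^{-(|l|+u)/3}L.\tag{3}$$

For $\lambda$ current at level $k$, define

$$S_I(k)=\sum_{i\in I,\ i<k}\xi_i,\qquad a_\lambda(k)=\frac{\sqrt{s_k}}{\theta_\lambda}S_I(k),\qquad y_\lambda(k)=y_\lambda(k-1)+\frac{\langle a_\lambda(k),\xi_k\rangle}{\sqrt{s_k}}.$$

Let $\chi(x)=\min(1,\max(0,x))$. Each current constraint $\lambda$, and each current class $\mathcal C$ with $q\le1$, has a *steering vector*:

$$z_\lambda(k)=L^{1/4}\chi(|y_\lambda(k-1)|-2)\,a_\lambda(k),\qquad z_{\mathcal C}(k)=L^{-9/10}\sum_{\lambda\in\mathcal C}y_\lambda(k-1)^3a_\lambda(k).$$

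For each steering vector $z$, put $M_z(k)=M_z(k-1)+\langle z(k),\xi_k\rangle/\sqrt{s_k}$. All $y_\lambda$ and $M_z$ start from zero at the beginning of their epoch.

Given an input $G_k\in\mathbb R^n$, the next increment is

$$\xi_k=\sqrt{\hat v_k}\,A_kR_kG_k,\tag{4}$$

where

$$\hat v_k=\frac1n\Big(1-r_k^2-\sum_{i<k}|\xi_i|^2\Big)_+,\qquad A_k=\Big(\mathrm{Id}+\sqrt L\sum_{\lambda\text{ current}}\chi(|y_\lambda(k-1)|-1)\,a_\lambda(k)a_\lambda(k)^T\Big)^{-1/2},$$

$$\pi_k=\frac{\sqrt{\hat v_k/s_k}}{\ell^2}\sum_z\sinh\Big(\frac{M_z(k-1)}{\ell^2}\Big)A_kz(k),\qquad R_k=(\mathrm{Id}+n\pi_k\pi_k^T)^{-1}.$$

Call $\lambda$ *active* if $|y_\lambda(k-1)|>1$. Only active constraints contribute to $A_k$.

Let $P_j$ be the orthogonal projection onto $E_j=\operatorname{span}\{\xi_i:\max(0,j-w)<i\le j\}$. Given the past, each of

$$|G_k|^2,\quad\frac{|P\xi_k|^2}{v_k},\quad\frac{\langle Pa_\lambda(k),\xi_k\rangle}{\sqrt{v_k}},\quad\frac{\langle z(k),\xi_k\rangle}{\sqrt{v_k}},\quad\sum_{\lambda\in\mathcal C}y_\lambda(k-1)^2\frac{\langle a_\lambda(k),\xi_k\rangle^2}{v_k}\tag{5}$$

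is a linear or quadratic form $Q$ in $G_k$. Here $\lambda$, $z$ and $\mathcal C$ are current, and $P$ is either $\mathrm{Id}$ or some $P_j$ with $k-w\le j<k$. There are at most $n^C$ such forms. Step $k$ *passes* if each of them satisfies the test

$$|Q(G_k)-\mathbb EQ|\le\ell^2(\operatorname{sd}Q+n^{-20}),\tag{6}$$

where the mean and standard deviation refer to a standard Gaussian input. A sequence of inputs is *admissible* if all its steps pass.

**4.2. Estimates along admissible sequences.**

**Lemma 8.** *The following hold along every admissible sequence.*

1) $\hat v_k=(1+\widetilde O(n^{-1/2}))v_k$ *and* $|\xi_k|^2=(n+\widetilde O(\sqrt n))v_k$.

2) $|a_\lambda|\le Cq_\lambda$. *If $I\subset J_p$, $j<\min I$ and $k\le j+w+1$, then $|P_jS_I(k)|^2=\widetilde O(|I|s_{pm})$. In that case $|P_ja_\lambda(k)|^2=\widetilde O(q_\lambda^2/L)$ for current $\lambda=(I,u)$.*

3) $|y_\lambda|\le4$ *and* $|M_z|\le C\ell^3$.

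4) *Each class has at most $C2^{-(|l|+u)/3}L+\widetilde O(L^{9/10})$ active constraints.*

*Proof.* We argue by induction. Assume that, up to the present step, $\hat v\le2v$, $|y_\lambda|\le4$, and at most $\sqrt n$ constraints are active. The constants below depend only on these three bounds, which 1), 3) and 4) then reproduce.

*Lengths.* For a Gaussian input, the covariance of (4) is at most $\hat v_k\mathrm{Id}$ and differs from it in rank at most $\sqrt n+1$. The tests give

$$|\xi_k|^2=n\hat v_k+\widetilde O(\sqrt n)v_k,\qquad|P_j\xi_k|^2=\widetilde O(m)v_k.$$

Since $n\hat v_{k+1}=nv_{k+1}+n\hat v_k-|\xi_k|^2$, item 1) follows.

*Partial sums.* Fix $I\subset J_p$, put $v=v_{pm+1}$, and let $P$ be $\mathrm{Id}$ or the projection in 2). Let $x$ be the largest value of $|PS_I|/\sqrt v$ so far. The test for $(I,0)$ gives $\langle PS_I(b),\xi_b\rangle=\widetilde O(x+1)v$ for the relevant $b\in J_p$. Expanding the square gives

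$$x^2\le\widetilde O(|I|)(x+1)+|I|d,$$

with $d=3n$ for $P=\mathrm{Id}$ and $d=\widetilde O(m)$ for $P=P_j$. Since $|I|\le m$, we get $x^2\le Cn|I|$ and $x^2=\widetilde O(m|I|)$, respectively. This proves 2).

Summing the same test over a later interval of the same class gives $\langle a_\lambda,a_{\lambda'}\rangle=\widetilde O(q^2\sqrt{|I|/n})$ for $\lambda\ne\lambda'$. We have $N\sqrt{|I|/n}\le\sqrt L$. So, by (3),

$$\sum_{\lambda,\lambda'\in\mathcal C}|\langle a_\lambda,a_{\lambda'}\rangle|=\widetilde O(L^{7/4}).\tag{7}$$

*Steering.* By (7), $|z_{\mathcal C}|\le1$. If $z_\lambda\neq0$, then $A_k^{-2}\succeq\sqrt L\,a_\lambda a_\lambda^T$, so $|A_kz_\lambda|\le1$. The tests therefore bound each increment of $M_z/\ell^2$ by $C/L$.

Put $\Psi=\sum_z\cosh(M_z/\ell^2)$. For $|h|\le1$ we have $\cosh(x+h)\le(1+h^2)\cosh x+h\sinh x$. Hence

$$\Psi(k)\le(1+C/m)\Psi(k-1)+\langle R_k\pi_k,G_k\rangle.$$

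The last term is at most $1$, because $|R_k\pi_k|\le1/(2\sqrt n)$ and $|G_k|\le2\sqrt n$. An epoch has $m$ steps and begins with $\Psi=\widetilde O(m)$. So $\Psi=\widetilde O(m)$ throughout, and $|M_z|\le C\ell^3$.

Each increment $h_\lambda$ of $y_\lambda$ is $\widetilde O(q/L)=o(1)$. While $|y_\lambda|>3$, these increments equal those of $L^{-1/4}M_{z_\lambda}$. Hence $|y_\lambda|\le3+o(1)$, which proves 3).

*Active constraints.* For $q>1$, item 4) follows from (3). For $q\le1$, put $\Phi=\sum_{\lambda\in\mathcal C}y_\lambda^4$, and let $\Phi^*$ be its largest value so far. An increment of $\Phi$ is at most

$$4\sum y_\lambda^3h_\lambda+6\sum y_\lambda^2h_\lambda^2+C\sum|h_\lambda|^3.$$

Over the epoch so far, the first terms add up to $4L^{9/10}M_{z_{\mathcal C}}=\widetilde O(L^{9/10})$. The third terms add up to $\widetilde O(Nq^3/L)=\widetilde O(L^{1/4})$.

The second terms are controlled by the last form in (5). Its mean is at most $Cq^2\sqrt{N\Phi^*}$. Its standard deviation is at most $C\big(\sum\langle a_\lambda,a_{\lambda'}\rangle^2\big)^{1/2}$, which is $\widetilde O(L^{7/8})$ by (7). Altogether,

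$$\Phi^*\le Cq^2\sqrt{N\Phi^*}+\widetilde O(L^{9/10}),$$

so $\Phi^*\le CNq^4+\widetilde O(L^{9/10})$. Each active constraint contributes at least $1$ to $\Phi$, and (3) gives 4). Summing over the current classes shows that $O(L)$ constraints are active, which closes the induction. □

**Lemma 9.** *Along every infinite admissible sequence, $|X_j|^2=(n+O(L))s_j$ for all $j\ge0$.*

*Proof.* The definition of $\hat v$ and Lemma 8 give $\sum_{i>j}|\xi_i|^2=r_j^2+\widetilde O(\sqrt n\,v_j)=(n+o(1))s_j$.

Partition $\{j+1,j+2,\dots\}$ into dyadic intervals, using at most one of each length in the first epoch and whole epochs afterwards. For one such interval $I\subset J_p$,

$$\Big|\sum_{i\in I}\sum_{b>i}\langle\xi_i,\xi_b\rangle\Big|\le4\sum_{u<K}\theta_{(I,u)}+Cr_{pm}\sum_{b>(p+K)m}r_b\le C2^{-|l|/8}Ls_{pm}.$$

These bounds add up to $O(Ls_j)$. □

**4.3. The future remains spread out.**

**Lemma 10.** *Fix admissible inputs up to level $j$, and continue with independent standard Gaussian inputs. Put $X=\xi_{j+1}+\dots+\xi_{j+w}$ and $\rho=n^{-7}r_j$. There is an event $\mathcal G$, determined by these $w$ steps and containing every infinite admissible continuation, such that*

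$$\mathbb P(\mathcal G,\ |X-x|\le\rho)\le e^{CL}(\rho/r_j)^n\qquad(x\in\mathbb R^n).$$

*Proof.* Scale so that $s_j=1$. Let $P=P_j$, $d=\dim E_j\le w$ and $n'=n-d$. A prime and a double prime on a vector denote its components in $E_j$ and $E_j^\perp$.

*The event.* Choose $\eta$ with $n^{-1/2}\le\eta=\widetilde O(n^{-1/2})$ that bounds $|\hat v_k/v_k-1|$ in Lemma 8. Let $\Delta_k$ be $(1+\eta)v_k\mathrm{Id}$ minus the conditional covariance of $\xi_k$. Define $\mathcal G$ by the following bounds, for $j<k\le j+w$ and with suitable constants:

$$\Delta_k\succeq0,\quad\operatorname{tr}\Delta_k=\widetilde O(\sqrt n)v_k,\quad\operatorname{tr}(P\Delta_k)\le\big(C2^{-(k-j)/(3m)}L+\widetilde O(L^{9/10})\big)v_k,\tag{8}$$

$$|X|^2=n+O(L),\qquad|X'|^2=\widetilde O(m).\tag{9}$$

For admissible continuations, (9) and the first two bounds of (8) follow from Lemmas 8 and 9.

For the third bound, write $A_k^{-2}=\mathrm{Id}+B'+B''$, where $B'$ collects the constraints with $\min I\le j$. The matrix $(\mathrm{Id}+B'')^{-1}-A_k^2$ lies between $0$ and $\mathrm{Id}$ and has rank at most $\operatorname{rank}B'$. Therefore

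$$\operatorname{tr}\big(P(\mathrm{Id}-A_k^2)\big)\le\operatorname{rank}B'+\operatorname{tr}(PB'').$$

The constraints in $B'$ have $u\ge(k-j)/m-1$, so item 4) of Lemma 8 bounds its rank as required. By item 2) and (3), $\operatorname{tr}(PB'')=\widetilde O(L^{3/4})$. The matrix $R_k$ contributes at most a further $2v_k$ to $\operatorname{tr}(P\Delta_k)$, and the tolerance $\eta$ contributes $O(\eta d)v_k$. This proves (8).

*Symmetry.* The rule (4) uses the fixed past only through scalars and through vectors in $E_j$. Hence the law of the continuation is invariant under orthogonal maps that fix $E_j$ pointwise. So is the event

$$\mathcal G'=\mathcal G\cap\{\,||X''|-|x''||\le\rho\,\}.$$

We may assume that the probability to be bounded is positive. Then (9) gives

$$|x''|^2=(1+\vartheta)n',\qquad\vartheta=\widetilde O(1/L),\qquad|x'|^2=d-\vartheta n'+O(L).\tag{10}$$

Let $s=\rho^2/n$, and let $\varphi_s$ be the Gaussian density of covariance $s\,\mathrm{Id}$ in the relevant space. The indicator of a centred ball of radius $\rho$ is at most $(2\pi es)^{n/2}\varphi_s$.

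The integral of a translate of $\varphi_s$ over any sphere is at most $\int|\nabla\varphi_s|\le\sqrt{n/s}$. Indeed, the part of a sphere inside a ball has no more area than the boundary of that ball, and we apply this to each level set. Averaging over rotations of $E_j^\perp$ and using Stirling's formula, we obtain

$$\mathbb P(\mathcal G,\ |X-x|\le\rho)\le n^C(2\pi es)^{n/2}\big(2\pi e(1+\vartheta)\big)^{-n'/2}e^{-\vartheta|x''|^2/2}\,\mathbb E[H_{j+w}(X)\mathbf 1_{\mathcal G}],\tag{11}$$

where $H_{j+w}(X)=\varphi_s(X'-x')e^{\vartheta|X''|^2/2}$. We inserted the factor $e^{\vartheta(|X''|^2-|x''|^2)/2}$, which is $1+o(1)$ on $\mathcal G'$.

*Comparison with an isotropic walk.* Let $H_{k-1}$ be the convolution of $H_k$ with the centred Gaussian of covariance $(1+\eta)v_k\mathrm{Id}$. Each $H_k$ is a multiple of $\exp(-\frac12\langle B_k(\cdot-x'),\cdot-x'\rangle)$. The matrix $B_k$ is a scalar in $(0,1/s_k]$ on $E_j$ and a scalar $O(|\vartheta|)$ on $E_j^\perp$.

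For symmetric $B$ and $\Sigma\succeq0$ with $\|\Sigma\|\|B\|<1$, the convolution of $e^{-\langle Bx,x\rangle/2}$ with a centred Gaussian of covariance $\Sigma$ is

$$\det(\mathrm{Id}+\Sigma B)^{-1/2}e^{-\langle B_\Sigma x,x\rangle/2},\qquad B_\Sigma=B(\mathrm{Id}+\Sigma B)^{-1}.$$

As $\Sigma$ increases in a direction $\Delta\succeq0$, the derivative of $B_\Sigma$ is $-B_\Sigma\Delta B_\Sigma\preceq0$. The derivative of the log-determinant is $\operatorname{tr}(\Delta B_\Sigma)\le\operatorname{tr}(\Delta B)$. Consequently, whenever $\Delta_k\succeq0$,

$$\mathbb E[H_k(\cdot+\xi_k)\mid\text{past}]\le e^{\operatorname{tr}(\Delta_kB_k)/2}H_{k-1}(\cdot).$$

Under (8), we have $\operatorname{tr}(\Delta_kB_k)\le\operatorname{tr}(P\Delta_k)/s_k+C|\vartheta|\operatorname{tr}\Delta_k$. The resulting deterministic bounds sum to $O(L)$. We iterate, discarding a trajectory at its first violation of (8). With $\sigma=(1+\eta)(1-s_{j+w})=1+O(\eta)$, this gives

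$$\mathbb E[H_{j+w}(X)\mathbf 1_{\mathcal G}]\le e^{CL}H_j(0)=e^{CL}\varphi_{s+\sigma}(x')(1-\vartheta\sigma)^{-n'/2}\le e^{CL}\varphi_1(x')(1-\vartheta)^{-n'/2}.$$

The last step costs $\widetilde O(\eta m+\eta n|\vartheta|)=o(L)$ in the exponent. Substituting this and (10) into (11), the logarithm of the probability is at most

$$\tfrac n2\log s-\tfrac{n'}2\big(\log(1-\vartheta^2)+\vartheta^2\big)+O(L).$$

Since $n\vartheta^4=o(1)$ and $s^{n/2}=(\rho/r_j)^n$, the lemma follows. □

**4.4. Proof of Proposition 7.** We construct paths $G_k(t)$, level by level, that are admissible at every time $t$.

*Regularity.* The *state* after step $k$ consists of:

- the vectors $\xi_i/r_k$ for $k-2w<i\le k$;
- the number $\hat v_{k+1}/v_{k+1}$ and the current values $y_\lambda$, $M_z$;
- the projections onto spans of at most $w$ consecutive increments in that range.

Along admissible sequences, the new state is a function of the previous state and $G_k$ with local Lipschitz constant at most $n^{C_0}$, for an absolute $C_0$. Indeed, all scale ratios involved are at most $n^C$, and so are the hyperbolic sines, by $\Psi=\widetilde O(m)$. The matrices that are inverted dominate $\mathrm{Id}$. A projection is updated using a normal component of $\xi_k$, whose length is at least $|\xi_k|/2$ because $|P_{k-1}\xi_k|^2=\widetilde O(m)v_k$.

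Our path $G_k$ will be $7\sqrt n/\tau_k$-Lipschitz. Since $\tau_k/\tau_{k-1}\le2^{-L}$, induction shows that the state after step $k$ is $n^{C_0+1}/\tau_k$-Lipschitz in $t$.

*Choice of the path.* Suppose that the levels below $k$ have been built. Place vectors at the knots $i\tau_k$. On a cell between consecutive knots, with end values $G$ and $G'$, interpolate by

$$G\cos(\pi\theta/2)+G'\sin(\pi\theta/2),\qquad0\le\theta\le1.$$

Call the cell *bad* if step $k$ fails somewhere on it.

For independent standard Gaussian end values, the interpolant is standard Gaussian at each time. A polynomial of degree at most two in Gaussian variables deviates from its mean by more than $x$ standard deviations with probability at most $Ce^{-cx}$ [12, Chapter 6]. When $|G|,|G'|\le2\sqrt n$, all terms of (6) are $n^C/\tau_k$-Lipschitz in $t$. A union bound over $n^C$ times, with half the threshold in (6), shows that the cell is bad with probability at most $n^{-10}$.

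Call a value at an even knot *good* if, given this value, each adjacent cell is bad with probability at most $n^{-5}$. A Gaussian value is good with probability at least $1-2n^{-5}$. Draw the even knots independently, conditioned to be good. Then draw each odd knot conditioned on neither adjacent cell being bad, an event of probability at least $1-2n^{-5}$. Use one uniform seed $\sigma_{k,i}$ for each draw.

No cell is bad, so Lemmas 8 and 9 give (b). The value at $t$ uses level-$k$ seeds within $2\tau_k$ of $t$, and lower levels at times within $3\tau_k$ of $t$. Iterating this gives (a).

*Probability bound.* Given the lower levels, the law of $G_k(t)$ is at most $(1-2n^{-5})^{-2}$ times the Gaussian law. The joint law of $w$ consecutive inputs is therefore at most twice the product law. So Lemma 10 applies, up to a factor $2$, with $\mathcal G$ holding surely.

Put $\rho_0=n^{-7}r_j$, and note that $|X_j-X|\le\rho_0$. For $\rho\ge n\rho_0$, integrate the bound of Lemma 10 over all centres in a ball of radius $\rho+2\rho_0$. This gives (c). □

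## 5. THE UPPER BOUND

**5.1. A curve of large volume.** Proposition 7 does not ensure that the range has positive volume, because sampling errors can accumulate over infinitely many levels. We cancel these errors by small displacements.

**Proposition 11.** *There is a curve $\Gamma$ in the unit ball with $W(\Gamma)\le2^ne^{CL}$ and $\operatorname{vol}\Gamma([0,1])\ge e^{-CL}\omega_n$.*

*Proof.* Put $\delta=2^{-L}$ and $\mathbb T=(\mathbb R/10\mathbb Z)^n$. Let $\mathcal T$ be a disjoint union of $T$ unit intervals, each carrying an independent copy of the process of Proposition 7. Give each copy a seed of level zero, namely a uniform point $\xi_0\in\mathbb T$. Put $\mu=T/10^n$. Choose $T$ so that $\mu\omega_n$ lies between $\delta^{-3}e^{C_1L}$ and twice this number, where $C_1$ is the constant in (c).

Let $\psi_\rho$ be the probability density proportional to $(1-|x|^2/\rho^2)_+^3$. Its derivatives of order $i\le2$ are bounded by $Cn^3\rho^{-i}/(\omega_n\rho^n)$.

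Add to each seed $\sigma_{k,i}$ an independent uniform point of the sphere $S^{n+7}$. Join consecutive points by geodesics, project to $\mathbb R^n$ and multiply by $n^{-3}r_k$. This defines a path $\zeta_k$ that is $r_k/\tau_k$-Lipschitz and has density $\psi_{n^{-3}r_k}$ at each time.

For a random function $Y:\mathcal T\to\mathbb T$, put

$$\nu[Y]=\mu^{-1}\int_{\mathcal T}\mathbb P(Y(t)\in\cdot\,)\,dt,$$

where the probability refers to the seeds not yet fixed. At stage $j$ we shall fix the seeds of level $j$ and choose a map $V_j:\mathbb T\to\mathbb R^n$ with

$$|V_j|\le\sqrt\delta\,r_j,\qquad\operatorname{Lip}V_j\le\sqrt\delta.\tag{12}$$

Starting from $Y_0=Z_0=\xi_0+X_0$, define

$$Z_{j+1}=Y_j+\zeta_{j+1}+V_j(Y_j+\zeta_{j+1}),$$
$$Y_{j+1}=Y_j+\zeta_{j+1}+V_j(Y_j+\zeta_{j+1}-X_{j+n}).$$

Then $|Y_j-Z_j|\le\delta r_j$. The invariant to be maintained is that *$\nu[Z_j]$ is Lebesgue measure at the start of stage $j$*. It holds for $j=0$.

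*Step 1: consequences of (12).* The correction $V_i$ in $Y_{i+1}$ is evaluated at the sum of the earlier corrections and

$$U_i=\xi_0+\dots+\xi_{i+n}+\zeta_1+\dots+\zeta_{i+1}.$$

If each $U_i$ moves by at most $d_i$, the sum of the first $k$ corrections moves by at most

$$\sqrt\delta\sum_{i<k}(1+\sqrt\delta)^{k-i}d_i.\tag{13}$$

The later corrections have total size at most $Cm\sqrt\delta\,r_k$.

If the seeds of levels above $k$ are changed, then $d_i=0$ for $i+n\le k$, and $d_i\le Cr_k$ otherwise. Taking $k=j$ and $k=j-1$ gives two facts.

- Given the seeds of levels at most $j$, the point $Z_j(t)-X_j(t)$ varies by at most $n^{-6}r_j$.
- For $j\ge1$, given the seeds of levels below $j$, all values of $Y_j(t)$ and $Z_j(t)$ are within $Cr_j$ of each other.

Next take distinct times $t,t'$ in one interval of $\mathcal T$. Let $k\ge0$ be the largest integer with $|t-t'|\le\tau_{k+1}$, or $k=0$ if there is none. By (b), the terms $\xi_i,\zeta_i$ with $i\le k$ change by at most $n^C\delta r_k$ in total. The term $X_k$ changes by at most $2(1+CL/n)r_k$, and the later $\zeta_i$ by at most $r_k/n$.

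In (13) we may take $d_i=4^{i+n-k}r_k$ for $i+n\le k$, and $d_i=Cr_k$ otherwise. So the corrections change by at most $Cn\sqrt\delta\,r_k$. Since $r_k^n\le2^{16L}|t-t'|$, we obtain, for all values of the seeds,

$$|Y_j(t)-Y_j(t')|^n\le2^ne^{CL}|t-t'|.\tag{14}$$

*Step 2: concentration.* Assume the invariant at stage $j$. Let $x\in\mathbb T$ and $n^{-4}r_j\le\rho\le1$. Let $\Theta(t)$ be a real function of $t$, $Y_j(t)$ and $Z_j(t)$ such that

$$|\Theta(t)|\le\mathbf 1\{|Z_j(t)-x|\le\rho\}/(\omega_n\rho^n).\tag{15}$$

Put $H=\mu^{-1}\int\mathbb E[\Theta(t)\mid\text{seeds of level }j]\,dt$, and split the integral over the cells of level $j$.

By Step 1 and (c), each cell contributes at most $Ce^{C_1L}/(\mu\omega_n)\le C\delta^3$ in absolute value. By the invariant, the expected absolute contributions sum to at most $1$. By (a), cells whose indices are congruent modulo $8$ are independent. Bernstein's inequality gives

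$$\mathbb P(|H-\mathbb EH|>\delta)\le Ce^{-c/\delta}.\tag{16}$$

*Step 3: fixing the seeds of level $j$.* Let $\psi$ be the density of $\zeta_{j+1}$. Once level $j$ is fixed, $\nu[Y_j+\zeta_{j+1}]$ has density $f=\nu[Y_j]*\psi$.

Put $R=n^2r_j$. If $R>1/2$, set $F_0=0$. Otherwise let $Z'(t)$ be an independent copy of $Z_j(t)$ in which all seeds of levels at least $j$ are redrawn, and set

$$F_0(x)=\mu^{-1}\int_{\mathcal T}\mathbb E\Big[(Z'-Y_j)\int_0^1(\psi*\psi_R)\big(x-Y_j-\theta(Z'-Y_j)\big)\,d\theta\Big]dt.$$

In the latter case the invariant gives $\operatorname{div}F_0=f*\psi_R-1$. We claim that the seeds of level $j$ can be chosen so that, everywhere on $\mathbb T$,

$$|f-1|+r_j|\nabla f|\le n^C\delta,\qquad|F_0|+r_j|DF_0|\le n^C\delta r_j.\tag{17}$$

Each component of $f$, $r_j\nabla f$, $F_0/r_j$ and $DF_0$ at a point $x$ is $n^C$ times a quantity $H$ of Step 2. For $f$ we take $\rho=(1+1/n)n^{-3}r_{j+1}$, and for $F_0$ we take $\rho=R+Cr_j$.

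If $Y_j$ were replaced by $Z_j$, the mean of $f$ would be $1$, by the invariant. The mean of $F_0$ would be $0$, by antisymmetry in $Z_j$ and $Z'$. This replacement changes each integrand by at most $n^C\delta$ times the right side of (15). Thus (17) fails at a given point with probability at most $n^Ce^{-c/\delta}$.

For $j\ge1$ and any choice of the seeds, Step 1 and the invariant show that $\nu[Y_j]$ gives a ball of radius $\rho$ mass at most $\omega_n(\rho+Cr_j)^n$. For $j=0$ its total mass is $10^n$. So the four functions above are always $n^{Cn}/r_j$-Lipschitz, and it suffices to secure (17) on a grid of mesh $n^{-Cn}r_j$.

If $R>1/2$, this grid has $n^{O(n^2)}$ points, and a union bound suffices because $1/\delta=2^L$. If $R\le1/2$, then (a), Step 1 and (14) show that two grid events can share a seed only if their points are within $3R$. Each event therefore shares seeds with at most $n^{O(n^2)}$ others. The Lovász local lemma [1] states that events of probability at most $p$, each independent of the family of all but $d$ of the others, can all be avoided if $ep(d+1)\le1$. This proves the claim.

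*Step 4: the correction.* Put

$$F(x)=F_0(x)+\int_{\mathbb R^n}\int_0^1z\,\psi_R(z)\big(f(x-\theta z)-1\big)\,d\theta\,dz.$$

If $R>1/2$, use the uniform density on $[0,10]^n$ here in place of $\psi_R$. In both cases $\operatorname{div}F=f-1$, and (17) gives $|F|+r_j|DF|\le n^C\delta r_j$.

The densities $f_\theta=(1-\theta)f+\theta$ solve the continuity equation with velocity $F/f_\theta$. As in [18], the time-one flow $\mathrm{id}+V_j$ of this velocity carries $f$ to Lebesgue measure. The velocity is bounded by $n^C\delta r_j$ and is $n^C\delta$-Lipschitz, so (12) holds. This establishes the invariant for $Z_{j+1}$.

*Step 5: the limit.* With all seeds fixed, $Y_j$ converges uniformly to a map $Y$ that satisfies (14). For $j\ge1$, the point $Y(t)$ is within $Cr_j$ of every value of $Z_j(t)$ that was possible at the start of stage $j$. Hence $Y$ carries $dt/\mu$ to Lebesgue measure on $\mathbb T$.

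The image of any one interval of $\mathcal T$ therefore has volume at least $1/\mu\ge e^{-CL}\omega_n$. On that interval, $Y-\xi_0$ lifts to a curve in the ball of radius $1+CL/n$ about the origin. Rescaling it gives $\Gamma$. □

**5.2. Proof of the upper bounds in Theorem 2.** We use the $n$-variation

$$\|\gamma\|_n=\sup\Big(\sum_i|\gamma(t_i)-\gamma(t_{i-1})|^n\Big)^{1/n},$$

where the supremum is over partitions of the parameter interval. It is a seminorm, and $\|\gamma\|_n^n\le W(\gamma)$. Conversely, a continuous curve of finite $n$-variation has a reparametrization on $[0,1]$ with $W\le\|\gamma\|_n^n$ [8, Chapter 5].

*Covering almost all of the ball.* Let $B$ be the unit ball and $E=\Gamma([0,1])$. Choose $a=e^{-CL/n}$ so that at least half of the volume of $E$ lies outside $aB$. If $\sigma(\rho)$ is the fraction of the sphere of radius $\rho$ that lies in $E$, then $\int_a^1\sigma\ge e^{-CL}$.

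Let $O$ be a random orthogonal map with Haar law, and let $s$ be independent and uniform on $[0,1/a]$. For $0\ne x\in B$,

$$\mathbb P(x\in sOE)=a|x|\int_{a|x|}^\infty\sigma(\rho)\rho^{-2}\,d\rho\ge e^{-CL}|x|.$$

Hence $N\le e^{CL}$ independent copies leave an expected uncovered volume in $B$ of at most

$$\int_{\mathbb R^n}e^{-n^{11}|x|}dx=n!\,\omega_nn^{-11n}\le\omega_nn^{-10n}.$$

Choose copies that achieve this bound, join them by segments, and project onto $B$. In any partition, at most $2N$ increments pass between different pieces, and each has length at most $2$. The resulting curve $\gamma_1$ therefore satisfies $\|\gamma_1\|_n^n\le2^ne^{CL}$.

*Covering the remainder.* For each uncovered $x\in B$, let $d(x)\le2$ be its distance to the range of $\gamma_1$. Vitali's lemma gives countably many disjoint open balls $B(x_i,d_i)$, with $d_i=d(x_i)$, whose fivefold enlargements cover the remainder. Each meets $B$ in an uncovered set that contains a ball of radius $d_i/2$. So $\sum(d_i/2)^n\le n^{-10n}$.

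At a point of $\gamma_1$ nearest to $x_i$, insert a loop that fills the cube of side $12d_i$ centred there. The Hilbert curve provides such a loop with $n$-variation at most $C\sqrt n\,d_i$. Give the loops summable durations. The new curve is continuous because $d_i\to0$.

It is the sum of a paused version of $\gamma_1$ and a curve $\gamma_2$ made of loops based at zero. Splitting at zero each increment that leaves or enters a loop, we get

$$\|\gamma_2\|_n^n\le2^n\sum_i(C\sqrt n\,d_i)^n\le n^{-9n}.$$

The new curve covers $B$ and has $n$-variation at most $2e^{CL/n}+n^{-9}$. Projecting it onto $B$ and reparametrizing gives $H_n\le2+Cn^{-2/3}$.

*General convex bodies.* By (2), for small $\rho$ we can cover $D$ by $N\le n^2\operatorname{vol}(D)/(\omega_n\rho^n)$ balls of radius $\rho$. Fill each ball in time $1/(2N)$ by a scaled copy of the curve just built. Use the remaining time to join these curves by segments, and project the result onto $D$. The segments are Lipschitz, so they do not affect $W_0$. Therefore

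$$W_0\le2N(2\rho)^ne^{CL}\le e^{CL}\,2^n\operatorname{vol}(D)/\omega_n.$$

This completes the proof of Theorem 2. □

**5.3. Discussion and remarks.**

**Remark 12.** The construction also gives Lipschitz $\alpha$-dense curves for every $\alpha>0$. Let $\gamma$ fill $D$ with $W(\gamma)<\infty$. The polygon through the points $\gamma(i/N)$ is $\alpha$-dense once $(W(\gamma)/N)^{1/n}\le\alpha$. Its value at $t$ is the mean of $\gamma(\lfloor Nt+U\rfloor/N)$, with $U$ uniform on $[0,1)$. By Jensen's inequality, its dilation is at most $W(\gamma)$.

**Remark 13.** The two factors in Corollary 3 have different causes. The factor $2^n$ arises because the minorant depends on the diameters of arcs, whereas a direct covering depends on radii. The factor $\exp(\Theta(n^{1/3}))$ is the cost of being efficient at many scales at once. Corollary 6 shows that this cost already appears within a bounded range of scales. Corollary 3 does not bound methods that also use the distances in $\mathbb R^n$ between points of the curve.

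## 6. CONCLUSION

For the Euclidean norm and large $n$, we have determined the optimal small-scale dilation of a space-filling curve up to the constant in the exponent: it is $\exp(\Theta(n^{1/3}))$ times the isodiametric bound. This also determines the worst-case cost of Piyavskii's method along the best fixed curve, when the minorants use its modulus of continuity. The construction is an existence proof, and we make no claim about its numerical performance in low dimension. It remains open whether $n^{-1/3}\log\kappa(D)$ converges, and whether curves of the optimal order can be evaluated in time polynomial in $n$.
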